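# The Price of Autonomy in Fully General Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitator in an environment that never resets must decide how often to act without help. Cohen, Hutter, and Nanda constructed one whose queries die out, and they bounded the probability that it causes an event the demonstrator would rarely cause. Their bound weakens as the horizon grows. We determine what any imitator can guarantee over an infinite lifetime.

Suppose the demonstrator is one of $N$ known models, and the imitator acts alone on a fraction $\varepsilon$ of the steps. The best worst-case probability of avoiding an event that has probability $p$ under the demonstrator is
$$\left(\frac{\log(1/p)}{N}\right)^{\varepsilon(1+o(1))},$$
for $p$ between $1/N$ and $\exp(-N^\gamma)$, with any fixed $\gamma<1$. The best worst-case total variation distance between the two infinite histories is $1-N^{-\varepsilon(1+o(1))}$. So a fraction of about $\delta/\log N$ of the work, and no more, can be automated without changing any probability by more than a small $\delta$. If the query frequency vanishes, the best guarantee of avoiding even a probability-zero event is exactly $1/N$, which an imitator attains without querying at all. The lower bounds use two actions and a deterministic environment.

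## 1 Introduction

When a machine takes over part of a person's job, we would like the things that the person would almost never have done to remain unlikely. We usually cannot list those things, and they may be patterns spread over a long time. If the environment never resets, the natural request is a guarantee about every event in the machine's lifetime.

Cohen, Hutter, and Nanda (2022) formalized this problem. The demonstrator is an unknown member of a known countable class of stochastic, history-dependent policies. At each step, the imitator either acts or has the demonstrator act. Their imitator queries with vanishing frequency, and their Preserving Unlikeliness Theorem bounds its probability of causing a $t$-step event whose probability under the demonstrator is $p$. For $N$ equally weighted models, the bound becomes informative when $\log(1/p)$ reaches order $N^{4/3}t^{2/3}$. They ask whether stronger results are available.

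We first show that the dependence on $t$ cannot be removed. Over a lifetime, an imitator whose query frequency vanishes has no better worst-case guarantee than one that guesses a model and follows it forever (Theorem 4). Improving on a guess therefore takes supervision at a positive rate, and we ask what each rate buys.

Let $\varepsilon$ be the fraction of steps on which the imitator acts alone, and let $w$ be the demonstrator's prior weight. A simple Bayesian imitator produces an exact sample of the demonstrator's infinite history with probability $w^\varepsilon$ (Theorem 1). A second imitator, which lets coalitions of models veto actions, avoids any event of very small probability $p$ with probability roughly $(w\log(1/p))^\varepsilon$ (Theorem 2). Our main result is a lower bound that matches both exponents (Theorems 3 and 5).

In the lower bound, the demonstrator occasionally takes an action that a few other models never take. To keep pace, the imitator must sometimes take such an action itself, without knowing whether the true model allows it. If it holds back, the missing actions themselves form an event that the demonstrator would almost never have caused.

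Section 2 reviews earlier work, Section 3 gives the setting, and Section 4 defines the two imitators. Section 5 proves a simple version of the lower bound, and Section 6 states our results. Sections 7 and 8 construct and analyze the hard class. Section 9 proves the theorems, with one calculation deferred to Appendix B. Appendix A lists notation.

## 2 Related Work

The closest work is that of Cohen et al. (2022). We use their setting, their fairness condition, and their goal of protecting all unlikely events at once. Our second imitator also uses their posterior and their device of querying with leftover probability. They prove no lower bounds. To our knowledge, later work has neither removed the horizon from their guarantee nor determined the best possible one.

Most theory of imitation assumes independent episodes. Randomly interleaving the learner's and demonstrator's actions is familiar from that setting (Ross and Bagnell, 2010; Ross et al., 2011). Foster et al. (2024) show that $O(\log N)$ episodes suffice to learn the law of a whole episode to constant Hellinger accuracy, whatever its length. Goel et al. (2026) obtain horizon-free guarantees under a change of dynamics by letting the learner stop. Both need repeated trajectories. Kosoy (2019) and Plaut et al. (2024) allow irreversible errors and queries to a mentor. They bound regret under structural assumptions: finite Markov decision processes and local generalization, respectively.

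For deterministic models, a learner that may never err needs up to $N-1$ queries (Li et al., 2008). Sayedi et al. (2010) trade queries for mistakes by abstaining only when the dissenting minority is large. Our veto rule is a weighted version of that idea.

Sample amplification asks how many extra samples can be added undetectably to an i.i.d. dataset (Axelrod et al., 2020, 2022). For regular $d$-dimensional families, the answer is a fraction of order $1/\sqrt d$. Two ideas from that work underlie Section 5: it is dangerous to produce outcomes outside the observed support, and lower bounds follow from a decision problem that more samples would solve better. Our decision problem is to put the true model on a short list.

The dominance of a Bayes mixture over its components is classical (Solomonoff, 1978). The exponential Hellinger bound in Lemma 9(i) is also standard; see Hutter and Muchnik (2007).

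## 3 Preliminaries

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. At step $t=0,1,\dots$, the bit $q_t$ is 1 if the demonstrator is queried. An action $a_t$ is taken, and an observation $o_t$ follows. Write $h_t=(q_t,a_t,o_t)$, $x_t=(a_t,o_t)$, and $Q_t=\sum_{k<t}q_k$. We call $x_{<t}$ the *public history*.

A *model* $\pi$ specifies a distribution $\pi_t=\pi(\cdot\mid x_{<t})$ over actions. An *environment* $\mu$ specifies a distribution $\mu(\cdot\mid x_{<t}a_t)$ over observations. Neither sees the query record, so both are fair in the sense of Cohen et al. The demonstrator $\pi^d$ belongs to a countable class $\Pi$ with a positive prior $w(\cdot)$. We abbreviate $w=w(\pi^d)$.

An *imitator* $I$ maps every history $h_{<t}$ to a distribution over $\mathcal A\cup\{\text{query}\}$. After a query, $a_t$ is drawn from $\pi^d_t$. This covers imitators with private coins, since the conditional law of those coins given $h_{<t}$ does not depend on $\pi^d$ or $\mu$.

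Let $\mathrm P^{\pi}_\mu$ be the law of the public history when $\pi$ always acts. Let $\mathrm P^{I,\pi}_\mu$ be the law of the history when $I$ runs with demonstrator $\pi$. A *public event* is a measurable set of infinite public histories. Given two finite measures, any event can be approximated under both by finite-time events, and we use this to extend inequalities from finite time to infinite time. Logarithms are natural.

**Definition (Autonomy).** Let $\varepsilon\in(0,1]$ and $\rho=1-\varepsilon$. An imitator has *autonomy $\varepsilon$ on $\Pi$* if, for every $\pi\in\Pi$ and every environment $\mu$,
$$\mathbb E^{I,\pi}_\mu\big(Q_t/t-\rho\big)^+\to0 .$$

No rate of convergence or uniformity over environments is required. The condition holds if $\limsup Q_t/t\le\rho$ almost surely. The imitator of Cohen et al. has autonomy 1, by their Limited Querying Theorem.

We study two quantities:
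$$\mathsf{Same}(N,\varepsilon)=\inf_{\Pi}\ \sup_I\ \inf_{\pi,\mu}\ \Big(1-\mathrm{TV}\big(\mathrm P^{I,\pi}_\mu,\mathrm P^\pi_\mu\big)\Big),$$
$$\mathsf{Safe}(N,\varepsilon,p)=\inf_{\Pi}\ \sup_I\ \inf_{\pi,\mu}\ \ \inf_{B:\ \mathrm P^\pi_\mu(B)\le p}\ \mathrm P^{I,\pi}_\mu(B^c).$$
Here $\Pi$ ranges over classes of $N$ models, $I$ over imitators with autonomy $\varepsilon$ on $\Pi$, $\pi$ over $\Pi$, and $B$ over public events. Total variation is taken over infinite public histories.

## 4 Imitation

**The mixture imitator.** With probability $\rho$, this imitator queries. Otherwise it samples from
$$\bar\xi_t(a)=\frac{\sum_{\pi}w(\pi)\,\pi_t(a)\prod_{k<t}\pi_k(a_k)}{\sum_\pi w(\pi)\prod_{k<t}\pi_k(a_k)} .$$
The products run over all past actions, including the imitator's own.

**The veto imitator.** This imitator is defined for $\varepsilon<1$, with parameters $\alpha>0$, $\beta\in(0,\rho]$, and $\tau\in(0,1/4]$. It uses the posterior given queried actions only:
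$$w_t(\pi)\propto w(\pi)\prod_{k<t:\,q_k=1}\pi_k(a_k),\qquad \xi_t=\sum_\pi w_t(\pi)\,\pi_t .$$
A model $\pi$ *objects* to the actions in
$$O_t(\pi)=\{a:\pi_t(a)<\tau\,\xi_t(a)\}.$$
Each model has a *vote* $v_t(\pi)$, starting at $v_0(\pi)=w(\pi)$. The *vetoed* actions are
$$D_t=\Big\{a:\sum_{\pi:\,a\in O_t(\pi)}v_t(\pi)\ge\alpha\Big\}.$$
The imitator takes each $a\notin D_t$ with probability $\varepsilon\xi_t(a)$. It queries with the remaining probability, $\theta_t=\rho+\varepsilon\xi_t(D_t)$.

Let $u_t(\pi)=\xi_t(O_t(\pi)\setminus D_t)$ be the mass of the objections of $\pi$ that are overruled. Votes are updated by
$$v_{t+1}(\pi)=v_t(\pi)\;g(u_t(\pi))\;\mathbf 1[a_t\notin O_t(\pi)],\qquad g(u)=(1-\varepsilon u)^{-(1-\beta)/\varepsilon}.$$
So a model's vote grows whenever the imitator risks an action it objects to. The vote is lost once such an action occurs, whoever took it.

On histories where its posterior is undefined, either imitator queries. Such histories have probability zero.

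## 5 Toy Example

A game show has $N$ doors, with a prize behind door $j$. The host is the demonstrator $\pi_j$. In each of $T$ rounds, she selects each door other than $j$ independently with probability $\eta$, and the selected doors are opened if they are still closed. Put $m=N(1-\eta)^T$, which is about the number of doors left closed at the end.

Fix $\beta\in(0,1]$ and let $k=(1+\beta)m+1$. Let $G_j$ be the event that door $j$ stays closed and at most $k$ doors stay closed. By a Chernoff bound, the host fails $G_j$ with probability at most $e^{-\beta^2m/3}$.

A stand-in does not know $j$, and he may hand at most $\rho T$ rounds to the host. Imagine him working with a careless host, who selects every door with probability $\eta$, and let $R$ be the resulting law. On a history $h$ in which door $j$ stays closed, the two hosts differ only by a factor $1-\eta$ in each queried round. Hence
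$$\mathrm P^{I,\pi_j}(h)=(1-\eta)^{-Q_T}R(h)\le(N/m)^{\rho}R(h).$$
Each history belongs to at most $k$ of the events $G_j$, so
$$\frac1N\sum_j\mathrm P^{I,\pi_j}(G_j)\le\frac kN\Big(\frac Nm\Big)^{\rho}=\Big(1+\beta+\frac1m\Big)\Big(\frac mN\Big)^{\varepsilon}.$$

For instance, take $N=2^{100}$, $m=10^6$, and $\beta=0.01$. The host fails with probability below $10^{-14}$. Any stand-in who runs a tenth of the rounds fails with probability above $0.99$ for some $j$. In the other direction, Theorem 1 shows that he can run one round in ten thousand, on average, without changing any probability by more than $0.007$.

Here the demonstrators are i.i.d. and the environment plays no part. However, the example uses many actions and a fixed deadline for the query budget. Sections 7 and 8 remove both features.

## 6 Results

We begin with what the two imitators achieve. Both results hold for every countable class, every $\pi^d\in\Pi$, and every environment.

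**Theorem 1 (Lifetime Fidelity).** *The mixture imitator has autonomy $\varepsilon$, and for every public event $B$,*
$$\mathrm P^{I,\pi^d}_\mu(B)\ge w^{\varepsilon}\,\mathrm P^{\pi^d}_\mu(B).$$

The imitator's law is therefore a mixture that gives weight $w^\varepsilon$ to the demonstrator's law. Their total variation distance is at most $1-w^\varepsilon\le\varepsilon\log(1/w)$. Under a prior on programs, this is linear in the length of the demonstrator's program.

Treating one's own actions as evidence is usually considered an error (Ortega et al., 2021), but this imitator's exponent depends on it. Suppose $\varepsilon<1$, $\pi^d$ always plays 0, and the only other model plays 1 with probability $\eta$. Replace $\bar\xi_t$ with $\xi_t$, and let $c_i\le\eta$ be the predicted probability of 1 after $i$ queries. Then $\prod_i(1-c_i)=w$. The modified imitator never plays 1 with probability $\prod_i\rho/(\rho+\varepsilon c_i)$. As $\eta\to0$, this tends to $w^{\varepsilon/(1-\varepsilon)}$, which is less than $w^\varepsilon$.

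Very unlikely events can be protected better than Theorem 1 suggests.

**Theorem 2 (Lifetime Safety).** *Run the veto imitator. Let $E$ be the event that $a_t\notin O_t(\pi^d)$ for all $t$, and let $\sigma=\beta^2\rho/(1400\log(2/\tau))$. Then:*

*(i) $Q_t/t\to\rho$ almost surely, and $\mathbb E\,Q_t\le\rho t+\frac4\rho\big(\alpha^{-1}+3\beta^{-2}\log\frac1w\big)$.*

*(ii) $\mathrm P^{I,\pi^d}_\mu(E)\ge\min\{1,\beta w/\alpha\}^{\varepsilon/(1-\beta)}-\frac{4\tau}{\rho}\log\frac1w$.*

*(iii) For every public event $B$, $\ \mathrm P^{I,\pi^d}_\mu(B\cap E)^2\le w^{-1}e^{1/\alpha}\,\mathrm P^{\pi^d}_\mu(B)^{\sigma}$.*

To protect events of probability $p$, one takes $1/\alpha=\frac\sigma2\log(1/p)$. The threshold of Cohen et al. must lie below $w$, whereas ours may be far above it.

We now turn to lower bounds. Call an environment *scripted* if it emits a fixed sequence of observations, regardless of the actions.

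**Theorem 3 (Lower Bound).** *Let $\varepsilon\in(0,1]$, and let $\ell,n,N$ be positive integers with $n\ge3/\varepsilon$ and $N\ge\ell n^5$. There is a class $\Pi$ of $N$ models, with $\mathcal A=\mathcal O=\{0,1\}$, that has the following property. For every imitator $I$ with autonomy $\varepsilon$ on $\Pi$, there are a scripted environment $\mu$, a model $\pi\in\Pi$, and a finite-time public event $B$ such that*
$$\mathrm P^\pi_\mu(B)\le e^{-\ell}\qquad\text{and}\qquad \mathrm P^{I,\pi}_\mu(B^c)\le e^{3/n}\Big(\frac{\ell n^5}{N}\Big)^{\varepsilon-3/n}.$$

For vanishing query frequency, we obtain the exact value.

**Theorem 4 (Vanishing Queries).** *For every $N\ge2$, there is a class $\{\pi_1,\dots,\pi_N\}$, with $\mathcal A=\mathcal O=\{0,1\}$, that has the following property. For every imitator $I$ with autonomy 1 on it and every $\zeta>0$, there are a scripted environment $\mu$ and public events $B_1,\dots,B_N$ such that*
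$$\mathrm P^{\pi_j}_\mu(B_j)=0\ \text{ for all }j,\qquad\frac1N\sum_j\mathrm P^{I,\pi_j}_\mu(B_j^c)\le\frac1N+\zeta .$$
*Consequently, $\mathsf{Same}(N,1)=\mathsf{Safe}(N,1,0)=1/N$.*

Already with two models, some event of probability zero acquires probability at least $1/2-\zeta$. Intersecting it with a high-probability event, as Cohen et al. do, changes little. So no imitator with vanishing query frequency satisfies a horizon-free version of their Preserving Unlikeliness Theorem.

For intermediate autonomy, Theorems 1–3 determine the exponent.

**Theorem 5 (Price of Autonomy).** *Let $N\to\infty$, and let $\varepsilon=\varepsilon_N\in(0,1)$ satisfy $\varepsilon(1-\varepsilon)=N^{-o(1)}$. Let $p=p_N\le1/N$ satisfy $\log(1/p)=N^{\gamma+o(1)}$ for a fixed $\gamma\in[0,1)$. Then*
$$\mathsf{Same}(N,\varepsilon)=N^{-\varepsilon(1+o(1))},\qquad \mathsf{Safe}(N,\varepsilon,p)=N^{-\varepsilon(1-\gamma+o(1))}.$$

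Because the error terms are multiplied by $\varepsilon$, the theorem gives exact limits at the critical scale. For fixed $c>0$ and $\gamma\in(0,1)$,
$$\mathsf{Same}\Big(N,\frac c{\log N}\Big)\to e^{-c},\qquad\mathsf{Safe}\Big(N,\frac c{\log N},e^{-N^\gamma}\Big)\to e^{-c(1-\gamma)} .$$
The largest autonomy compatible with a fixed total variation distance $\delta\in(0,1)$ is therefore
$$(1+o(1))\,\frac{\log\frac1{1-\delta}}{\log N}.$$
One might expect much more autonomy if we only require events of probability $e^{-\sqrt N}$ to stay below probability $\delta$. Asymptotically, that weaker requirement permits just twice as much.

## 7 Roadmap and Notation for the Proof of Theorem 3

Two obstacles separate the toy example from Theorem 3. First, autonomy is a limiting condition, so the imitator might query on all the informative steps and make up for it later. Lemma 6 finds an environment in which it does not. Second, with two actions, each step tests only some of the models, so the imitator might concentrate its queries on particular ones. Lemma 8 shows that it can favor only a few.

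Fix an integer $M\ge2$. Let $F_0,F_1,\dots$ be a sequence of subsets of $[N]=\{1,\dots,N\}$ with period $M^N$, which lists $f^{-1}(1)$ for every function $f:[N]\to[M]$. At a uniformly random time within a period, the indicators $\mathbf 1[j\in F_t]$ are independent, with mean $1/M$.

The observations control an *intensity*
$$\eta_t=\begin{cases}M^{-y_t}&\text{if }t\ge1\text{ and }o_{t-1}=1,\\0&\text{otherwise,}\end{cases}$$
where $y_t$ is the number of zeros in $o_{<t}$. The class $\Pi_{N,M}=\{\pi_1,\dots,\pi_N\}$ is defined by
$$\pi_j(1\mid x_{<t})=\eta_t\,\mathbf 1[j\notin F_t].$$
The careless host becomes the reference model $\pi_0(1\mid x_{<t})=\eta_t$, and we write $R=\mathrm P^{I,\pi_0}_\mu$. Since $\pi_0$ is outside the class, nothing is assumed about the query frequency under $R$. The closed doors become the *surviving* models
$$J_t=[N]\setminus\bigcup_{k<t:\,a_k=1}F_k .$$

We build scripts from *blocks*. Let $\Delta\le1$ be a power of $1/M$. To append a block of *mass* $\Delta$, append some zeros, bringing their total to $y$, and then $L=\Delta M^y$ ones. The block consists of the $L$ steps $t_0,\dots,t_0+L-1$ that immediately follow those ones. Each has intensity $\Delta/L$.

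As we add zeros, $L$ grows exponentially and $t_0$ grows linearly. So we can make $L/t_0$ as large as we wish, and we always make $L$ a multiple of $M^N$.

Say that $[0,T)$ has *size* $s>0$ if its steps of positive intensity form whole blocks of total mass $Ms$. In that case,
$$\text{under the distribution }\nu(t)=\frac{\eta_t}{Ms}\text{ on }[0,T),\text{ the indicators }\mathbf 1[j\in F_t]\text{ are independent with mean }\frac1M. \tag{1}$$

## 8 Results for the Hard Class

The first lemma converts a limit on the frequency of queries into a limit on the intensity that they cover.

**Lemma 6.** *Let $I$ have autonomy $\varepsilon$ on $\Pi_{N,M}$, and let $S,\zeta>0$. Any finite script can be extended by finitely many blocks, whose steps form a set $\mathcal T$, so that $\eta_t\le\zeta$ on $\mathcal T$,*
$$S\le\sum_{t\in\mathcal T}\eta_t\le S+\zeta,\qquad\text{and}\qquad\mathbb E^{I,\pi_j}_\mu\Big(\sum_{t\in\mathcal T}\eta_t(q_t-\rho)\Big)^+\le\zeta\quad\text{for all }j\in[N].$$

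**Proof idea.** Whenever the imitator is expected to query too often in a block, we shrink the mass of all later blocks. Such blocks carry little mass in total, and autonomy allows only finitely many of them.

**Proof.** Let $\kappa=\min\{1,\zeta/(S+3)\}$. Start with a mass $\Delta\le\kappa$, and append blocks one at a time, each with $L\ge2t_0/\kappa$. Call a block *overqueried* if, for some $j\in[N]$,
$$\mathbb E^{I,\pi_j}_\mu\Big(\frac1L\sum_{t=t_0}^{t_0+L-1}q_t-\rho\Big)^+>\kappa .$$
This is a deterministic property of $I$ and the script so far. After an overqueried block, divide $\Delta$ by $M$. After any other block, leave it unchanged. Continuing forever defines a scripted environment.

At the end $t=t_0+L$ of a block, the query frequency within the block is at most
$$Q_t/L\le Q_t/t+t_0/L\le Q_t/t+\kappa/2 .$$
So an overqueried block gives $\mathbb E^{I,\pi_j}_\mu(Q_t/t-\rho)^+>\kappa/2$ for some $j$. By autonomy in this environment, that happens only finitely often. Hence $\Delta$ is eventually constant, and the total mass diverges.

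Stop after the first block that brings the added mass to at least $S$. The added mass is then at most $S+\kappa$, and every added intensity is at most $\kappa$. The overqueried blocks have total mass at most $2\kappa$. By subadditivity of the positive part, the expectation in the statement is at most $2\kappa+\kappa(S+\kappa)\le\zeta$. ∎

Next, the demonstrator almost always leaves a short list of survivors.

**Lemma 7.** *Suppose $[0,T)$ has size $s$ in a scripted environment. For $j\in[N]$ and integers $1\le m<k$,*
$$\mathrm P^{\pi_j}_\mu(|J_T|>k)\le\Big(\frac N{k-m}\,e^{-s(1-m/M)}\Big)^m .$$

**Proof.** Fix $A\subseteq[N]\setminus\{j\}$ with $|A|=m$. By (1), the times at which $F_t$ omits $j$ and contains exactly one member of $A$ have total intensity
$$Ms\cdot\frac mM\Big(1-\frac1M\Big)^m\ge sm\Big(1-\frac mM\Big).$$
For $A\subseteq J_T$ to hold, the demonstrator must play 0 at all these times. That has probability at most $e^{-sm(1-m/M)}$. If $|J_T|>k$, at least $\binom km$ such sets $A$ lie in $J_T$. Now apply Markov's inequality to their number, using $\binom{N-1}m/\binom km\le(N/(k-m))^m$. ∎

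An imitator with a limited budget rarely leaves a short list that contains the truth.

**Lemma 8.** *Suppose $[0,T)$ has size $s$ in a scripted environment, with $\eta_t\le\zeta<1$ for $t<T$. For $b,\beta,k>0$, let*
$$C=\Big\{\sum_{t<T}\eta_tq_t\le bMs\Big\},\qquad G_j=\{j\in J_T,\ |J_T|\le k\}.$$
*Then every imitator satisfies*
$$\sum_{j=1}^N\mathrm P^{I,\pi_j}_\mu(G_j\cap C)\le\Big(k+\frac M{\beta^2}\Big)\exp\Big(\frac{(b+\beta)s+\zeta}{1-\zeta}\Big).$$

**Proof idea.** We change measure to $R$, as in Section 5, but we stop as soon as model $j$ has received more than its share of the queries. By orthogonality, few models do so.

**Proof.** Let $Z_{j,t}=\sum_{i<t}\eta_iq_i\mathbf 1[j\in F_i]$. On a history with $j\in J_t$, every step $i<t$ with $j\in F_i$ has $a_i=0$. Therefore
$$\mathrm P^{I,\pi_j}_\mu(h_{<t})=R(h_{<t})\prod_{i<t:\ q_i=1,\ j\in F_i}(1-\eta_i)^{-1}\le R(h_{<t})\,e^{Z_{j,t}/(1-\zeta)} . \tag{2}$$

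Call $j$ *favored* if $Z_{j,t}>(b+\beta)s$ for some $t\le T$. Let $T_j$ be the first such $t$, or $T$ if there is none. In both cases, $Z_{j,T_j}\le(b+\beta)s+\zeta$. Let $A_j$ be the event that all of the following hold:

- $j\in J_{T_j}$;
- $\sum_{t<T_j}\eta_tq_t\le bMs$;
- $j$ is favored or $|J_{T_j}|\le k$.

Then $G_j\cap C\subseteq A_j$, and $A_j$ is determined at the stopping time $T_j$. Summing (2) over stopped histories gives
$$\mathrm P^{I,\pi_j}_\mu(A_j)\le\exp\Big(\frac{(b+\beta)s+\zeta}{1-\zeta}\Big)R(A_j).$$

It remains to show that each history lies in at most $k+M/\beta^2$ of the events $A_j$. Fix a history. If $A_j$ holds and $j$ is not favored, then $j\in J_T$ and $|J_T|\le k$. There are at most $k$ such indices.

Now consider the favored $j$ for which $A_j$ holds, if there are any, and let $t^*$ be the largest of their stopping times. Put $\phi(t)=q_t\mathbf 1[t<t^*]$ and $\chi_j(t)=\mathbf 1[j\in F_t]-1/M$. For each of these $j$, the inner product in $L^2(\nu)$ satisfies
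$$\langle\phi,\chi_j\rangle=\frac1{Ms}\Big(Z_{j,t^*}-\frac1M\sum_{t<t^*}\eta_tq_t\Big)>\frac\beta M .$$
By (1), the $\chi_j$ are orthogonal, with $\|\chi_j\|^2\le1/M$. Since $\|\phi\|\le1$, Bessel's inequality gives $\sum_j\langle\phi,\chi_j\rangle^2\le1/M$. So there are at most $M/\beta^2$ such indices. ∎

## 9 Key Proofs

We prove the two lower bounds, then the two guarantees, and then combine them.

**Proof of Theorem 3.** Use $\Pi_{N,M}$ with
$$\beta=\frac1n,\quad m=\ell n,\quad M=\ell n^2,\quad k=\ell n^5+m,\quad s_0=\frac{\log(N/(\ell n^5))+\beta}{1-\beta}.$$
Apply Lemma 6 to the empty script, with $S=Ms_0$ and a small $\zeta$, and continue the script with zeros. This gives an interval $[0,T)$ of size $s\in[s_0,s_0+\zeta]$.

Under $\mathrm P^{\pi_j}_\mu$, we always have $j\in J_T$. Since $m/M=\beta$, Lemma 7 gives
$$\mathrm P^{\pi_j}_\mu(G_j^c)\le\Big(\frac N{\ell n^5}\,e^{-s_0(1-\beta)}\Big)^m=e^{-\beta m}=e^{-\ell}.$$

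Take $b=\rho+\beta$ in Lemma 8. By Lemma 6 and Markov's inequality, $\mathrm P^{I,\pi_j}_\mu(C^c)\le\zeta/(\beta Ms_0)$. Hence $\frac1N\sum_j\mathrm P^{I,\pi_j}_\mu(G_j)$ has an upper bound whose limit as $\zeta\to0$ is
$$\frac{k+Mn^2}{N}\,e^{(\rho+2\beta)s_0}\ \overset{(a)}{\le}\ (1+2\beta)\,e^{\beta}\,e^{-(\varepsilon-3\beta)s_0}\ \overset{(b)}{<}\ e^{3\beta}\Big(\frac{\ell n^5}N\Big)^{\varepsilon-3\beta}.$$
Step (a) uses $k+Mn^2\le(1+2\beta)\ell n^5$ and $\ell n^5/N=e^{\beta-(1-\beta)s_0}$. Step (b) uses $1+2\beta<e^{2\beta}$, $\varepsilon\ge3\beta$, and $s_0\ge\log(N/(\ell n^5))$.

Since (b) is strict, the claimed bound holds for the average over $j$ once $\zeta$ is small enough. Choose a $j$ that does no better than the average, and let $B=G_j^c$. ∎

**Proof of Theorem 4.** Use $\Pi_{N,2}$. Apply Lemma 6 repeatedly, with $S=1$ and tolerances $\zeta2^{-i}$ for $i=1,2,\dots$. Since $\rho=0$, the resulting script satisfies
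$$\sum_t\eta_t=\infty,\qquad\mathbb E^{I,\pi_j}_\mu\sum_t\eta_tq_t\le\zeta\quad\text{for all }j\in[N].$$
Let $B_j$ be the event $\bigcap_tJ_t\neq\{j\}$. For $i\ne j$, a quarter of every block has $i\in F_t$ and $j\notin F_t$. So $\pi_j$ almost surely eliminates $i$, and it never eliminates $j$. Thus $\mathrm P^{\pi_j}_\mu(B_j)=0$.

For both actions $a$, we have $\pi_0(a\mid x_{<t})\ge(1-\eta_t)\pi_j(a\mid x_{<t})$. Therefore
$$R(h_{<t})\ge\mathrm P^{I,\pi_j}_\mu(h_{<t})\Big(1-\sum_{i<t}\eta_iq_i\Big).$$
It follows that $\mathrm P^{I,\pi_j}_\mu(A)\le R(A)+\zeta$ for finite-time events $A$, and hence for all events. The events $B_j^c$ are disjoint, so $\sum_jR(B_j^c)\le1$. This proves the inequality.

Letting $\zeta\to0$ shows that $\mathsf{Same}(N,1)$ and $\mathsf{Safe}(N,1,0)$ are at most $1/N$. Theorem 1, with $\varepsilon=1$ and the uniform prior, shows that both are at least $1/N$. ∎

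**Proof of Theorem 1.** The queries are independent Bernoulli($\rho$) variables, so the imitator has autonomy $\varepsilon$. Given the public history, its next action has distribution $\rho\pi^d_t+\varepsilon\bar\xi_t$. For any $x_{<t}$ of positive probability under the demonstrator,
$$\prod_{k<t}\big(\rho\pi_k^d(a_k)+\varepsilon\bar\xi_k(a_k)\big)\ \overset{(a)}\ge\ \prod_{k<t}\pi^d_k(a_k)^{\rho}\,\bar\xi_k(a_k)^{\varepsilon}\ \overset{(b)}\ge\ w^\varepsilon\prod_{k<t}\pi^d_k(a_k).$$
Step (a) is the weighted AM–GM inequality. Step (b) holds because $\prod_{k<t}\bar\xi_k(a_k)$ telescopes to $\sum_\pi w(\pi)\prod_{k<t}\pi_k(a_k)$. Multiplying by the environment's probabilities proves the claim for finite-time events, and hence for all public events. ∎

For Theorem 2, we need some more notation. Expectations are under $\mathrm P^{I,\pi^d}_\mu$, and $\mathbb E_t$ conditions on $h_{<t}$. Let
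$$H_t=\sum_a\Big(\sqrt{\xi_t(a)}-\sqrt{\pi_t^d(a)}\Big)^2,\qquad d_t=\xi_t(D_t),\qquad W_t=\frac{\beta^2}{\alpha}\sum_\pi v_t(\pi).$$
The conditional distribution of $a_t$ is
$$\iota_t(a)=\varepsilon\xi_t(a)\mathbf 1[a\notin D_t]+\theta_t\pi^d_t(a).$$
Put $r_t=\iota_t(a_t)/\pi_t^d(a_t)\in(0,\infty]$ and $\lambda=1/\log(2/\tau)$. Note that $\lambda<1/2$. The next lemma is proved in Appendix B.

**Lemma 9.** *For the veto imitator:*

*(i) $\log\mathbb E_t\sqrt{w_t(\pi^d)/w_{t+1}(\pi^d)}\le-\rho H_t/2$.*

*(ii) $\log\mathbb E_t\,e^{W_{t+1}-W_t}\le3\rho H_t-\beta^2\rho\,d_t/4$.*

*(iii) $\log\mathbb E_t\min\{r_t^\lambda,e\}\le14H_t+21d_t$.*

**Proof idea for Theorem 2.** The true model's vote records the risk taken against it, and that risk stops once the vote reaches $\alpha$. On $E$, the likelihood ratio between imitator and demonstrator grows only through prediction errors and vetoes. The posterior bounds the errors, and the total vote bounds the vetoes.

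**Proof of Theorem 2.** *(i)* Apply Jensen's inequality to Lemma 9(i) and (ii), and sum over time. Since $w_t(\pi^d)\le1$, $W_t\ge0$, and $W_0=\beta^2/\alpha$, we obtain
$$\rho\,\mathbb E\sum_tH_t\le\log\frac1w,\qquad\frac{\beta^2\rho}4\,\mathbb E\sum_td_t\le\frac{\beta^2}\alpha+3\log\frac1w. \tag{3}$$
As $\theta_t=\rho+\varepsilon d_t$, this gives the bound on $\mathbb E\,Q_t$. It also shows that $\sum_td_t<\infty$ almost surely. The strong law for the bounded martingale differences $q_t-\theta_t$ then gives $Q_t/t\to\rho$.

*(ii)* Since $(1-\beta)/\varepsilon\ge1$, Bernoulli's inequality gives $1/g(u)\ge1-(1-\beta)u$ for $u\in[0,1]$. Hence
$$1\le g(u)\le1/\beta,\qquad g(u)-1\le(1-\beta)\,u\,g(u). \tag{4}$$
In the rest of this proof, write $v_t,u_t,O_t$ for their values at $\pi^d$. If $v_t\ge\alpha$, then $O_t\subseteq D_t$, so $u_t=0$ and the vote does not grow. By (4), it follows that $v_t\le\max\{w,\alpha/\beta\}$ always.

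Let $U_t=v_t^{\varepsilon/(1-\beta)}$ and $\bar U=\max\{w,\alpha/\beta\}^{\varepsilon/(1-\beta)}$. Let $E_t$ be the event that $a_k\notin O_k$ for all $k<t$. Then $U_t\le\bar U\,\mathbf 1_{E_t}$. Since $\theta_t\le1-\varepsilon u_t$,
$$\mathbb E_tU_{t+1}=U_t\,\frac{1-\varepsilon u_t-\theta_t\pi^d_t(O_t)}{1-\varepsilon u_t}\ge U_t-\bar U\,\pi_t^d(O_t).$$
For $a\in O_t$, the condition $\tau\le1/4$ gives
$$\Big(\sqrt{\xi_t(a)}-\sqrt{\pi^d_t(a)}\Big)^2\ge\frac{\xi_t(a)}4\ge\frac{\pi^d_t(a)}{4\tau}.$$
So $\pi_t^d(O_t)\le4\tau H_t$. Summing over time and using (3),
$$\mathrm P^{I,\pi^d}_\mu(E_t)\ge\frac{\mathbb E\,U_t}{\bar U}\ge\frac{U_0}{\bar U}-\frac{4\tau}\rho\log\frac1w .$$
Letting $t\to\infty$ proves (ii).

*(iii)* Let $\kappa=\beta^2\rho/1400$, so that $\sigma=\kappa\lambda$. Define
$$X_t=w_t(\pi^d)^{-1/4}\;e^{W_t/16}\prod_{k<t}\min\{r_k^\lambda,e\}^{\kappa}.$$
Combine the three parts of Lemma 9 by Hölder's inequality, with weights $1/2$, $1/16$, and $\kappa$, whose sum is below 1. This gives
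$$\log\mathbb E_t\frac{X_{t+1}}{X_t}\le\Big(-\frac\rho4+\frac{3\rho}{16}+14\kappa\Big)H_t+\Big(21\kappa-\frac{\beta^2\rho}{64}\Big)d_t\le0 .$$
Let $\Lambda_t=\prod_{k<t}r_k$. On $E_t$, each factor satisfies $r_k\le\theta_k+\varepsilon/\tau\le2/\tau$, so $r_k^\lambda\le e$. Thus $X_t\ge\Lambda_t^\sigma$ on $E_t$, and
$$\mathbb E[\Lambda_t^\sigma\mathbf 1_{E_t}]\le X_0\le w^{-1}e^{1/\alpha}. \tag{5}$$

Now let $B$ be determined by $x_{<t}$. Factor each step of $\mathrm P^{I,\pi^d}_\mu(h_{<t})$ into $\iota_k(a_k)$, the conditional probability of $q_k$ given $h_{<k}$ and $a_k$, and the environment's probability. Dividing by $\Lambda_t$ replaces each $\iota_k(a_k)$ with $\pi_k^d(a_k)$. The result is $\mathrm P^{\pi^d}_\mu(x_{<t})$ times a product of conditional probabilities, whose sum over query records is at most 1. Hence
$$\mathbb E[\Lambda_t^{-1}\mathbf 1_{B\cap E_t}]\le\mathrm P^{\pi^d}_\mu(B). \tag{6}$$
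By Hölder's inequality, (5), and (6),
$$\mathrm P^{I,\pi^d}_\mu(B\cap E_t)^{1+\sigma}\le\mathbb E[\Lambda_t^\sigma\mathbf 1_{E_t}]\;\mathbb E[\Lambda_t^{-1}\mathbf 1_{B\cap E_t}]^\sigma\le w^{-1}e^{1/\alpha}\,\mathrm P^{\pi^d}_\mu(B)^\sigma .$$
Since $E\subseteq E_t$ and $\sigma\le1$, this proves (iii) for finite-time events, and hence for all public events. ∎

**Proof of Theorem 5.** Because $\varepsilon=N^{-o(1)}$, any factor $1\pm N^{-1+o(1)}$ has the form $N^{\varepsilon\cdot o(1)}$. We absorb such factors below.

For the upper bounds on $\mathsf{Safe}$ and $\mathsf{Same}$, apply Theorem 3 with $n=\lceil\varepsilon^{-1}\log N\rceil$. Then $n=N^{o(1)}$ and $3/n=o(\varepsilon)$. Taking $\ell=\lceil\log(1/p)\rceil$, we have $\ell n^5\le N$ for large $N$, and
$$\mathsf{Safe}(N,\varepsilon,p)\le N^{-\varepsilon(1-\gamma-o(1))}.$$
Taking $\ell=\lceil2\log N\rceil$ and using $1-\mathrm{TV}\le\mathrm P^{I,\pi}_\mu(B^c)+\mathrm P^\pi_\mu(B)$ gives
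$$\mathsf{Same}(N,\varepsilon)\le N^{-\varepsilon(1-o(1))}+N^{-2}=N^{-\varepsilon(1-o(1))}.$$

For the matching guarantees, use the uniform prior. Theorem 1 gives $\mathsf{Same}(N,\varepsilon)\ge N^{-\varepsilon}$. It also gives $\mathsf{Safe}(N,\varepsilon,p)\ge N^{-\varepsilon}(1-1/N)$, which settles the case $\gamma=0$.

For $\gamma>0$, use the veto imitator with $\tau=N^{-2}$ and $\beta=\rho/\log N$, so that $\sigma=N^{-o(1)}$. Set $1/\alpha=\frac\sigma2\log(1/p)=N^{\gamma+o(1)}$. If $\mathrm P^{\pi^d}_\mu(B)\le p$, then for large $N$, Theorem 2 gives
$$\mathrm P^{I,\pi^d}_\mu(B^c)\ge\Big(\frac\beta{\alpha N}\Big)^{\varepsilon/(1-\beta)}-\frac{4\log N}{\rho N^2}-\sqrt N\,p^{\sigma/4}.$$
The first term is $N^{-\varepsilon(1-\gamma+o(1))}$, which is eventually at least $1/N$. The other two total at most $N^{-2+o(1)}$, so they are absorbed. ∎

## 10 Conclusion

We have determined the optimal exponent for lifetime guarantees in imitation without resets. In the worst case, the share of work that can be automated at a fixed risk is inversely proportional to the logarithm of the number of models. This remains true, with a different constant, if we only protect events of probability $\exp(-N^\gamma)$ for a fixed $\gamma<1$. A vanishing query frequency gives no lifetime guarantee beyond that of a guess.

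Our bounds on $\mathsf{Safe}$ still differ inside the base of the power, by factors polynomial in $\log N$, $1/\varepsilon$, and $1/(1-\varepsilon)$. Both imitators assume realizability, and we have not addressed computation. The scripts in Theorems 3 and 4 depend on the imitator, so particular classes in known environments may allow more autonomy.

## Appendix A. Notation and Definitions

| Notation | Meaning |
|---|---|
| $x_{<t}$, $h_{<t}$ | history without and with the query record |
| $\varepsilon$, $\rho$, $Q_t$ | autonomy, query rate $1-\varepsilon$, number of queries |
| $\pi^d$, $w$ | demonstrator and its prior weight |
| $\bar\xi_t$, $\xi_t$ | Bayes predictions from all actions and from queried actions |
| $O_t(\pi)$, $v_t(\pi)$, $u_t(\pi)$ | objections, vote, mass of overruled objections |
| $D_t$, $d_t$, $\theta_t$ | vetoed actions, their $\xi_t$-mass, query probability |
| $H_t$, $W_t$ | squared Hellinger error, rescaled total vote |
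| $\iota_t$, $r_t$ | law of the next action, its likelihood ratio to $\pi_t^d$ |
| $\eta_t$, $F_t$, $J_t$ | intensity, models forbidding action 1, surviving models |
| $\pi_0$, $R$ | reference model, law of the imitator run with it |

## Appendix B. Omitted Proofs

**Proof of Lemma 9.** Fix $h_{<t}$ and drop the subscript $t$. For a distribution $\xi$ and a function $f$, write $\xi(f)=\sum_a\xi(a)f(a)$.

*(i)* The posterior changes only after a query. So the expectation equals
$$1-\theta+\theta\sum_a\sqrt{\pi^d(a)\xi(a)}=1-\theta H/2\le e^{-\rho H/2}.$$

*(ii)* For $f:\mathcal A\to[0,1]$, the triangle inequality in $\ell_2$ gives $\sqrt{\xi(f)}\le\sqrt{\pi^d(f)}+\sqrt H$. Squaring, for $s\in(0,1)$ we get $\xi(f)\le\pi^d(f)/(1-s)+H/s$. Hence
$$\pi^d(f)\ge(1-s)\,\xi(f)-H/s. \tag{7}$$

The total vote is finite at each time, by (4). Let
$$\psi(a)=\sum_{\pi:\,a\in O(\pi)}v(\pi)\,g(u(\pi)).$$
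By (4), the change in the total vote is
$$\sum_\pi v(\pi)\big(g(u(\pi))-1\big)-\psi(a_t)\le(1-\beta)\sum_{a\notin D}\xi(a)\psi(a)-\psi(a_t).$$
Also by (4), $\psi\le\alpha/\beta$ outside $D$, and $\psi\ge\alpha$ on $D$. So the functions
$$f=\frac\beta\alpha\,\psi\,\mathbf 1_{D^c},\qquad z=f+\beta\,\mathbf 1_D$$
take values in $[0,1]$, and
$$W_{t+1}-W_t\le\beta\big((1-\beta)\xi(f)-z(a_t)\big).$$
Since $e^{-\beta z}\le1-\beta(1-\beta/2)z$ for $z\in[0,1]$,
$$\log\mathbb E_t\,e^{W_{t+1}-W_t}\le\beta\big((1-\beta)\xi(f)-(1-\beta/2)\,\iota(z)\big). \tag{8}$$

Apply (7) to $f$ with $s=\beta/2$, and to $\mathbf 1_D$ with $s=1/2$. This gives
$$\iota(f)\ge\varepsilon\xi(f)+\rho\pi^d(f)\ge(1-\beta/2)\xi(f)-2\rho H/\beta,$$
$$\iota(D)\ge\rho\pi^d(D)\ge\rho(d/2-2H).$$
Using $(1-\beta/2)^2\ge1-\beta$ and $1-\beta/2\ge1/2$, we conclude that
$$(1-\beta/2)\,\iota(z)\ge(1-\beta)\xi(f)-\frac{2\rho H}\beta+\frac{\beta\rho}2\Big(\frac d2-2H\Big).$$
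Substituting into (8) gives the bound $(2+\beta^2)\rho H-\beta^2\rho d/4$, which proves (ii).

*(iii)* We claim that for all $r\ge0$,
$$r\min\{r^\lambda,e\}\le r+\lambda(r-1)+7(\sqrt r-1)^2. \tag{9}$$
For $r\le4$, use $r^\lambda\le1+\lambda(r-1)$ and $\lambda(r-1)^2\le\frac92(\sqrt r-1)^2$. For $r\ge4$, use $(e-1)r\le4(e-1)(\sqrt r-1)^2$ and $4(e-1)<7$.

Put $r=\iota(a)/\pi^d(a)$ in (9) and multiply by $\pi^d(a)$. The resulting inequality also holds when $\pi^d(a)=0$, where it reads $e\,\iota(a)\le(8+\lambda)\iota(a)$. Summing over $a$ gives
$$\mathbb E_t\min\{r_t^\lambda,e\}\le1+7\sum_a\Big(\sqrt{\iota(a)}-\sqrt{\pi^d(a)}\Big)^2 .$$

The map $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex and homogeneous of degree one, so it is subadditive. Decompose
$$(\iota,\pi^d)=(\rho\pi^d,\rho\pi^d)+(\varepsilon\xi\mathbf 1_{D^c},\varepsilon\pi^d)+(\varepsilon d\,\pi^d,0).$$
Then
$$\sum_a\Big(\sqrt{\iota(a)}-\sqrt{\pi^d(a)}\Big)^2\le\sum_{a\notin D}\Big(\sqrt{\xi(a)}-\sqrt{\pi^d(a)}\Big)^2+\pi^d(D)+d\le2H+3d,$$
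where the last step applies $\pi^d(a)\le2\xi(a)+2\big(\sqrt{\xi(a)}-\sqrt{\pi^d(a)}\big)^2$ on $D$. Finally, $\log(1+x)\le x$ gives (iii). ∎
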